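\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\adv}{\operatorname{adv}}
\newcommand{\Prb}{\mathbf{P}}
\newcommand{\T}{\intercal}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}{\textsc{Averaging}}

\title{\textbf{Time Windows in Community Detection:\\
Tight Lower Bounds for Linear Dynamics\\ with Polynomial Labeling Rules}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \avg{} dynamics detects two communities through the sign of a single
number. For $k$ communities in a volume-regular graph, Becchetti, Cruciani,
Pasquale and Rizzo give a guarantee that is confined to a time window and needs
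a logarithmic eigenvalue gap. They ask how much more elaborate a dynamics must
be to do better.

We answer this question for every fixed linear update rule with finitely many
registers, when labels are determined by the signs of boundedly many polynomials
of bounded degree. Fix $k\ge3$. To keep a constant advantage in all late rounds,
on all weighted graphs that meet their hypotheses, one of the polynomials must
have degree at least $k-1$ and depend on at least $2k-3$ variables. Both bounds
are exact on graphs whose first $k$ eigenvalues are simple, dominant in modulus,
and have nowhere-zero eigenvectors: the lower bound holds there, and Hankel
determinants attain it. Below this threshold, no constant gap ratio guarantees
success at any prescribed round. If the updates are plain averaging, then below
the threshold neither end of the known window, nor the logarithmic gap, can be
improved in general by more than a constant factor.
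\end{abstract}

\section{Introduction}

Spectral clustering finds $k$ communities from the first $k$ eigenvectors of a
graph. Becchetti et al.~\cite{BCNPT} showed that, for two communities, a very
simple local process can take the place of the eigenvector computation. In their
\avg{} dynamics, nodes start from random signs and repeatedly adopt the mean
value of their neighbors. The label of a node is the sign of its latest change.
On suitable clustered graphs the labels become correct in logarithmic time and
then stay correct, so no node has to know when to read them.

Becchetti, Cruciani, Pasquale and Rizzo~\cite{BCPR} studied the same process on
\emph{volume-regular} graphs with $k$ communities, where the eigenvalues
$\lambda_2,\dots,\lambda_k$ of the random walk may differ. Their guarantee
covers a window of rounds $[T_1,T_2]$, with
\begin{equation}\label{eq:window}
T_1=O\Big(\frac{\log n}{\log(\lambda_k/\lambda_{k+1})}\Big),\qquad
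T_2=\Omega\Big(\frac{\lambda_k}{1-\lambda_2}\Big),
\end{equation}
and it requires $\log(\lambda_k/\lambda_{k+1})$ to exceed $1-\lambda_2$ by a
factor of order $\log n$. They report experimental signs that the window is
real, and suggest that matching a spectral method may take a more sophisticated
dynamics.

For the original rule the difficulty is easy to see, since the second
eigenvector eventually drowns the others. This says little about possible
repairs. A node could take higher differences, add momentum, propagate waves,
combine several runs, or apply a nonlinear test to its recent values. We prove a
lower bound that covers all of these together.

\subsection{Our contributions}
We consider any fixed linear update of finitely many real registers per node. A
label is an arbitrary function of a bounded number of \emph{tests}, each the
sign of a polynomial of bounded degree in the registers. The tests may change
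with the round and with the network size. The number $k\ge3$ is a constant.

\begin{itemize}
\item If each test has degree at most $k-2$ \emph{or} depends on at most $2k-4$
linear combinations of the registers, then a time window is unavoidable
(Theorem~\ref{thm:main}). This holds on weighted regular graphs with equal
communities that satisfy all hypotheses of~\cite{BCPR}. In particular, no
constant number of registers and linear threshold tests suffices for three
communities.
\item Both numbers are exact on \emph{nondegenerate} graphs, those whose first
$k$ eigenvalues are simple, dominant in modulus, and have nowhere-zero
eigenvectors. Our hard graphs are nondegenerate, and on every nondegenerate
clustered volume-regular graph, tests of degree at most $k-1$ in $2k-3$
registers remove the window (Theorem~\ref{thm:hankel}).
\item Below the threshold, no constant lower bound on
$(1-\lambda_{k+1})/(1-\lambda_k)$ guarantees success at any prescribed round
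(Theorem~\ref{thm:main}).
\item Below the threshold, if the registers are updated by plain averaging, both
bounds in~\eqref{eq:window} and the factor $\log n$ in the gap hypothesis are
optimal up to constants, for every fixed $\lambda_{k+1}\in(0,1)$
(Theorem~\ref{thm:window}).
\end{itemize}

\subsection{Further related work}
\paragraph{Collapse under repeated averaging.}
That averaging eventually leaves a single direction of disagreement is well
known in opinion dynamics~\cite{DVZ}. Related effects motivate early stopping in
power iteration clustering~\cite{LC}, and are studied as oversmoothing and rank
collapse in graph neural networks~\cite{OS,Roth}. Such results show that the
state approaches a small subspace. They do not limit what a test can extract
from the remainder, which by Theorem~\ref{thm:hankel} can be the whole
partition. Olshevsky and Tsitsiklis~\cite{OT} prove a lower bound for a whole
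class of smooth averaging rules, but it concerns the time to reach consensus
with one register. We know of no earlier lower bound on labeling rules.

\paragraph{Eigenvectors from a local trajectory.}
Sahai, Speranzon and Banaszuk~\cite{SSB} cluster a graph by local Fourier
analysis of a wave. Zhu, Klus and Sahai~\cite{ZKS} and Klus and Zhu~\cite{KZ}
recover eigenvector signs from Hankel matrices of a node's own values, with
guarantees for histories of length linear in $n$; see also~\cite{OYSB}. Our
matching rule applies this idea, together with the classical asymptotics of
Hankel determinants~\cite{Ait}. Its role here is to show that the lower bound is
exact.

\paragraph{Techniques.}
Two classical facts about secant varieties guided the proof (see~\cite{Lan}).
For a curve that spans its ambient space, no nonzero polynomial of degree at
most $j$ vanishes on all linear combinations of $j$ of its points. Moreover,
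these combinations have $2j$ degrees of freedom, unless they fill the space. We
need probabilistic versions that are uniform in the round, and we prove them
directly. Bounding the sensitivity of a polynomial's sign by counting its roots
along curves is an idea used by Kane~\cite{Kane}.

\subsection{Roadmap}
Section~\ref{sec:prelim} defines the model, and Section~\ref{sec:graphs}
constructs the hard graphs. Section~\ref{sec:main} proves the general lower
bound. Section~\ref{sec:avg} locates the window for plain averaging and gives
the matching rule. Section~\ref{sec:outlook} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}
\paragraph{Notation.}
Graphs are undirected and weighted, and may have loops. We scale the least
weighted degree to $1$ and call the largest $\Delta$. The random walk has
transition matrix $P$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. We
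write $|\cdot|$ for the Euclidean norm and $[k]=\{1,\dots,k\}$. Signs take
values in $\{-1,0,1\}$, and logarithms are natural.

\subsection{Linear dynamics}
Let $F(\lambda)=\sum_iF_i\lambda^i$ be a matrix of polynomials, and let $x$
assign a vector to each node. We write
$(F(P)x)(u)=\sum_i\sum_w(P^i)_{uw}F_i\,x(w)$.

\begin{definition}[Linear dynamics]
A \emph{linear dynamics} with $s$ registers and $\ell$ seeds consists of real
polynomial matrices $M(\lambda)$ and $C(\lambda)$, of sizes $s\times s$ and
$s\times\ell$. Each node $u$ independently draws a uniform
$x(u)\in\{-1,1\}^\ell$. The states are $z^{(0)}=C(P)x$ and
$z^{(t+1)}=M(P)z^{(t)}$. Thus
\[
z^{(t)}=\Phi_t(P)x,\qquad\text{where }\Phi_t=M^tC.
\]
The dynamics is \emph{plain} if $M(\lambda)=\lambda I$.
\end{definition}

The increments of \avg{} form the plain dynamics with $s=\ell=1$ and
$C=\lambda-1$. Keeping any fixed number of consecutive values of $\ell$ runs is
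also plain. Lazy averaging, momentum, running sums and the discrete wave
equation are linear dynamics with other matrices $M$.

\subsection{Labeling rules and community sensitivity}
The \emph{arity} of a polynomial $p$ on $\R^s$ is the least dimension of a
subspace $\mathcal Y$ such that $p(z)$ depends only on the orthogonal projection
of $z$ on $\mathcal Y$. It is at most the number of registers that occur in $p$.

\begin{definition}[Labeling rule]
A \emph{labeling rule of size $d$} specifies, for each $n$ and $t$, at most $d$
polynomials of degree at most $d$ on $\R^s$, called \emph{tests}, and a function
of their signs with values in any set. The label of $u$ in round $t$ is this
function evaluated at $z^{(t)}(u)$. The rule is \emph{$j$-simple} if each of its
tests has degree at most $j$ or arity at most $2j$.
\end{definition}

For a graph $G$ with a hidden partition, let $\pi_t(u,v)$ be the probability,
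over $x$, that $u$ and $v$ have equal labels in round $t$. The \emph{advantage}
is
\[
\adv_t(G)=\min_{u,v\text{ in one community}}\pi_t(u,v)
\;-\max_{u,v\text{ in different communities}}\pi_t(u,v).
\]
In~\cite{BCPR}, an algorithm is $(\eps,\delta)$-\emph{community-sensitive} if
the minimum is at least $1-\eps$ and the maximum is at most $\delta$. Its
advantage is then at least $1-\eps-\delta$.

\subsection{Volume-regular graphs}
A graph is \emph{volume regular} for a partition $V_1,\dots,V_k$ if, for each
$a$, the sum $\sum_{w\in V_a}P_{uw}$ depends only on the community of $u$. Then
$P$ preserves the \emph{stepwise} vectors, those constant on each community. The
graph is \emph{clustered} if the eigenvalues on this space are
$\lambda_1,\dots,\lambda_k$. Let $n_{\min}$ and $n_{\max}$ be the extreme
community sizes. The main theorem of~\cite{BCPR} states that \avg{} has
advantage $\Omega(1)$ throughout a window~\eqref{eq:window}, on connected
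clustered volume-regular graphs with
\begin{gather}
\Delta\le\frac{\sqrt{n_{\min}}}{25},\qquad
2\Delta\frac{n_{\max}}{n_{\min}}<k\le\sqrt n,\qquad
1-\lambda_k\le\frac72(1-\lambda_2),\tag{H1}\label{H1}\\
1-\lambda_2\le\frac{\lambda_k\log(\lambda_k/\lambda_{k+1})}{7\log(2\Delta n)}.
\tag{H2}\label{H2}
\end{gather}
We use that theorem only for comparison.

\begin{definition}[Nondegenerate and tame graphs]
A connected clustered volume-regular graph is \emph{nondegenerate} if
$\lambda_2>\dots>\lambda_k>\max_{i>k}|\lambda_i|$ and the eigenvectors of
$\lambda_2,\dots,\lambda_k$ have no zero entry. It is \emph{tame} if, in
addition, $\Delta=1$, the communities have equal sizes, all eigenvalues are
nonnegative, and \eqref{H1} holds.
\end{definition}

\section{Staircase graphs}\label{sec:graphs}
In our graphs, each successive eigenvector splits off one more community. The
parameters are an integer $r\ge k$ with $r+1$ a power of two, reals
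$0<\nu<\mu<1$ and $0<\gamma\le(1-\mu)/6$, and a large integer $L$. Each
community consists of $L$ \emph{gadgets} of $N=(r+1)\lceil\log L\rceil$ nodes,
so $n=kLN$.

\paragraph{Eigenvalues.}
All the following choices are independent. Put $\theta_0=1$ and, for
$i\in[k-1]$,
\[
\theta_i=1-\gamma\sigma_i,\qquad
\sigma_i\text{ uniform in }\Big[1+\frac{2i-1}k,\ 1+\frac{2i}k\Big].
\]
Put $\mu_0=\mu$. Fix $r$ disjoint closed intervals of positive length inside
$[\nu,\nu+\frac{\mu-\nu}{r+1}]$, and draw $\mu_1<\dots<\mu_r$ uniformly, one
from each.

\paragraph{Eigenvectors.}
Take a Hadamard matrix of order $r+1$ whose first row is all ones, and repeat
each column $\lceil\log L\rceil$ times. Its rows become orthogonal vectors
$\psi_0=\mathbf1,\psi_1,\dots,\psi_r\in\{-1,1\}^N$. In $\R^k$, with standard
basis $(e_a)$, let
\[
\chi_0=\frac{\mathbf1}{\sqrt k},\qquad
\chi_i=\frac{(k-i)e_i-\sum_{a>i}e_a}{\sqrt{(k-i)(k-i+1)}}\quad(i\in[k-1]).
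\]
These are the generalized Fiedler vectors of~\cite{BCPR} for equal volumes. Fix
an orthonormal basis $v_0=\chi_0,v_1,\dots,v_{k-1}$ with no zero entries and
$|v_i-\chi_i|\le1/L$. Since $k\ge3$, a generic small rotation of
$\mathbf1^\perp$ provides one.

\paragraph{Weights.}
Let $J$ be the $LN\times LN$ matrix with all entries $1/(LN)$. The
\emph{staircase graph} has weight matrix
\begin{equation}\label{eq:P}
P=I_{kL}\otimes\Gamma+(Q-\mu I_k)\otimes J,\qquad
\Gamma=\frac1N\sum_{m=0}^r\mu_m\psi_m\psi_m^\T,\qquad
Q=\sum_{i=0}^{k-1}\theta_iv_iv_i^\T .
\end{equation}

\begin{lemma}[Staircase graphs are tame]\label{lem:tame}
If $L$ is large enough in terms of $k$, every staircase graph is tame, with
$\lambda_{i+1}=\theta_i$ for $i<k$ and $\lambda_{k+1}=\mu$.
\end{lemma}
\begin{proof}
Distinct columns of a Hadamard matrix are orthogonal, so
$\sum_{m\ge1}\psi_m(w)\psi_m(w')\ge-1$ for all $w,w'$. Hence
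$N\Gamma_{ww'}\ge\mu-\nu-r\frac{\mu-\nu}{r+1}>0$.

The matrix $\Pi_i=\sum_{i'\ge i}\chi_{i'}\chi_{i'}^\T$ projects on the zero-sum
vectors supported on $\{i,\dots,k\}$. Its off-diagonal entries are nonpositive,
and they equal $-1/k$ for $i=1$. With $\sigma_0=0$, the off-diagonal entries of
$\sum_{i\ge1}\sigma_i\chi_i\chi_i^\T=\sum_{i\ge1}(\sigma_i-\sigma_{i-1})\Pi_i$
are therefore at most $-1/k$. This matrix differs from $(I-Q)/\gamma$ by
$O(k/L)$, so $Q$ is positive off the diagonal. Also
$Q_{aa}\ge\theta_{k-1}>\mu$. Thus $P$ is positive and symmetric, and its rows
sum to $1$.

On stepwise vectors $P$ acts as $Q$. On their orthogonal complement it acts as
$I\otimes\Gamma$, with eigenvalues $\mu,\mu_1,\dots,\mu_r,0$. The remaining
claims follow from $1<\sigma_1<\dots<\sigma_{k-1}<3$.
\end{proof}

\paragraph{Decomposition of the state.}
The same two invariant spaces show that, for each polynomial $f$,
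\[
f(P)=I\otimes f(\Gamma)+(f(Q)-f(\mu)I)\otimes J.
\]
Fix $u\in V_a$, and define vectors in $\R^\ell$ by
\[
h_m=\frac{\psi_m(u)}{\sqrt N}\sum_{w\text{ in the gadget of }u}\psi_m(w)x(w),
\qquad
g_i=\frac1{\sqrt{LN}}\sum_{a'=1}^kv_i(a')\sum_{w\in V_{a'}}x(w).
\]
Then
\begin{equation}\label{eq:state}
z^{(t)}(u)=\Phi_t(0)x(u)+\frac1{\sqrt N}
\Big(\sum_{m=0}^rY_m+\sum_{i=0}^{k-1}X_i\Big),
\end{equation}
where
\[
Y_m=\big(\Phi_t(\mu_m)-\Phi_t(0)\big)h_m,\qquad
X_i=\frac{v_i(a)}{\sqrt L}\big(\Phi_t(\theta_i)-\Phi_t(\mu)\big)g_i.
\]

\section{Linear dynamics on staircase graphs}\label{sec:main}
Our main result is the following.

\begin{theorem}\label{thm:main}
Fix $k\ge3$, a linear dynamics, an integer $d\ge1$, and $\eta\in(0,1)$.
\begin{enumerate}
\item[(i)] For infinitely many $n$, there are a number $T$ and a distribution on
tame $n$-node graphs satisfying~\eqref{H2} such that every $(k-2)$-simple rule
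of size $d$ has
\begin{equation}\label{eq:fail}
\Prb_G\big(\adv_t(G)\ge\eta\big)\le\eta
\end{equation}
for every $t\ge T$.
\item[(ii)] Let $R\ge1$ be any constant. If \eqref{H2} is replaced by
$1-\lambda_{k+1}\ge R(1-\lambda_k)$, the same holds with $T=0$.
\end{enumerate}
\end{theorem}

\begin{remark}[Failure on one graph]\label{rmk:one}
Apply Fatou's lemma to the fraction of the first $t$ rounds that have advantage
at least $\eta$. For each rule as in the theorem, it gives one graph whose
advantage is below $\eta$ on a set of rounds of upper density at least $1-\eta$.
So the rule cannot guarantee a constant advantage from some round onward, even
if that round may depend arbitrarily on the graph.
\end{remark}

The proof shows that simple tests do not notice when the last communities are
merged. We first isolate a property of a round, called masking, under which this
happens (Lemmas~\ref{lem:degree}--\ref{lem:merge}). We then show that all late
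rounds have it (Lemma~\ref{lem:late}).

Fix $j\in[k-2]$; the theorem uses $j=k-2$. For a node in $V_a$ with $a>j$, split
the sum in~\eqref{eq:state} as $Z+E$, where
\[
Z=\sum_{m=0}^rY_m+\sum_{i=0}^jX_i,\qquad E=\sum_{i>j}X_i.
\]
We assume $L\ge2k$, so that $|v_i(a)|\ge1/(2k)$ for $i\le j$. Let
$\bar\theta=1-\gamma(1+\frac{2j+1}k)$ be the largest possible value of
$\theta_{j+1}$. For $y\in\R^s$, put
\[
\phi_y(\lambda)=\big(\Phi_t(\lambda)-\Phi_t(0)\big)^\T y\in\R^\ell,\qquad
A(y)=\max_{\mu\le\lambda\le\bar\theta}|\phi_y(\lambda)|.
\]
Finally, let $\Lambda_t$ be the number of distinct powers of $\lambda$ that
occur in products of at most $d$ entries of $\Phi_t$, including the empty
product. In general $\Lambda_t=O(t+1)$, and for a plain dynamics
$\Lambda_t=O(1)$.

\begin{definition}[Masked round]
Let $g_1,\dots,g_j$ be standard Gaussian vectors in $\R^\ell$, independent of
each other and of the eigenvalues. Round $t$ is \emph{$\eps$-masked} if the
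following hold.
\begin{enumerate}
\item[(M1)] For each $y\in\R^s$, $i\in[j]$ and $m\in[r]$, with probability at
least $1-\eps$,
\[
A(y)\le\eps\big(\sqrt L\,|\phi_y(\mu_m)|+|\phi_y(\theta_i)|\big).
\]
\item[(M2)] For each subspace $\mathcal Y\subseteq\R^s$ of dimension at most
$2j$, with probability at least $1-\eps$, all $y\in\mathcal Y$ satisfy
\[
A(y)\le\eps\Big(\sqrt L\sum_{m=1}^r|\phi_y(\mu_m)|+\sum_{i=1}^j|\phi_y(\theta_i)|
+\frac\gamma{\Lambda_t}\sum_{i=1}^j|\phi_y'(\theta_i)\cdot g_i|\Big).
\]
\end{enumerate}
\end{definition}

Note that $|\phi_y(\mu)|\le A(y)$. So for $\eps\le1/(2k)$ we may replace
$|\phi_y(\theta_i)|$ by $|\phi_y(\theta_i)-\phi_y(\mu)|$ in both inequalities,
at the price of a factor $2$. The next two lemmas use them in this form.

Both lemmas concern the \emph{Gaussian model}, in which all the $h_m$ and $g_i$
are replaced by independent standard Gaussian vectors. All the $Y_m$ and $X_i$
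are then independent. Probabilities include the choice of eigenvalues, and
asymptotic notation refers to $\eps\to0$, with constants and rates that depend
only on $k,r,\ell,d$. With probability $1-o(1)$ we have
$\sum_{i>j}|g_i|\le\eps^{-1/3}$, and then
\begin{equation}\label{eq:E}
|\langle y,E\rangle|\le2\eps^{-1/3}L^{-1/2}A(y)\qquad\text{for all }y\in\R^s.
\end{equation}

\begin{lemma}[Tests of low degree]\label{lem:degree}
In the Gaussian model, if (M1) holds and $\deg p\le j$, then
$\sgn p(Z+E)=\sgn p(Z)$ with probability $1-o(1)$.
\end{lemma}
\begin{proof}
Condition on $X_0+Y_0$ and absorb it into $p$ by a translation. Now $Z$ is the
sum of the vectors in the list $W=(X_1,\dots,X_j,Y_1,\dots,Y_r)$. Write
$p(z)=\sum_{e\le j}B_e(z,\dots,z)$, where $B_e$ is a symmetric $e$-linear form.
For a multi-index $\alpha$ and an integer $\beta\ge0$ with $|\alpha|+\beta\le j$,
let
\[
c_{\alpha,\beta}=B_{|\alpha|+\beta}(W^\alpha,E^\beta),\qquad
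c_*=\max_\alpha|c_{\alpha,0}|.
\]
Here $|\alpha|$ is the sum of the entries of $\alpha$, and exponents indicate
repeated arguments.

Suppose $\beta\ge1$. Then $|\alpha|<j\le r$, so some $X_i$ and some $Y_m$ of the
list do not occur in $W^\alpha$. Define $y$ by
$\langle y,\cdot\rangle=B_{|\alpha|+\beta}(W^\alpha,E^{\beta-1},\cdot)$. This
vector is independent of $(\theta_i,g_i,\mu_m,h_m)$, so (M1) applies
conditionally on $y$. Also, a standard Gaussian $g$ satisfies
$|w\cdot g|\ge\eps^{1/3}|w|$ with probability $1-o(1)$, for any fixed $w$.
Together with~\eqref{eq:E}, this gives, with probability $1-o(1)$,
\[
|c_{\alpha,\beta}|=|\langle y,E\rangle|
\le8k\eps^{1/3}\big(|\langle y,Y_m\rangle|+|\langle y,X_i\rangle|\big).
\]
Both terms on the right have the form $|c_{\alpha',\beta-1}|$ with
$|\alpha'|=|\alpha|+1$. There are boundedly many pairs $(\alpha,\beta)$. A union
bound and induction on $\beta$ therefore give, with probability $1-o(1)$,
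\[
|p(Z+E)-p(Z)|=O(\eps^{1/3})\,c_* .
\]

Now condition on everything except the lengths of
$g_1,\dots,g_j,h_1,\dots,h_r$. These lengths have a fixed joint density. The
value $p(Z)$ is a polynomial in them, whose terms are the $c_{\alpha,0}$
multiplied by multinomial coefficients. By Lemma~\ref{lem:compact}(a), and
because the lengths are bounded in probability, $|p(Z)|\ge\eps^{1/6}c_*$ with
probability $1-o(1)$. For small $\eps$ the two signs then agree. This includes
the case $c_*=0$, in which both values vanish.
\end{proof}

\begin{lemma}[Tests of low arity]\label{lem:arity}
In the Gaussian model, if (M2) holds and $p$ has degree at most $d$ and arity at
most $2j$, then $\sgn p(Z+E)=\sgn p(Z)$ with probability $1-o(1)$.
\end{lemma}
\begin{proof}
The gradient of $p$ always lies in a fixed subspace $\mathcal Y$ of dimension at
most $2j$. Let $\omega$ range over the scalar coordinates of
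$h_1,\dots,h_r,g_1,\dots,g_j$. The vector $E$ depends neither on these nor on
$\theta_1,\dots,\theta_j$. For fixed $y$, the derivatives of
$\langle y,Z\rangle$ in $h_m$, $g_i$ and $\theta_i$ are, respectively,
\[
\phi_y(\mu_m),\qquad
\frac{v_i(a)}{\sqrt L}\big(\phi_y(\theta_i)-\phi_y(\mu)\big),\qquad
\frac{v_i(a)}{\sqrt L}\,\phi_y'(\theta_i)\cdot g_i.
\]
By (M2) and~\eqref{eq:E}, there is an event $\mathcal G$ of probability $1-o(1)$
on which all $y\in\mathcal Y$ satisfy
\begin{equation}\label{eq:grad}
|\langle y,E\rangle|\le O(\eps^{2/3})\Big(\sum_\omega|\langle y,\partial_\omega Z\rangle|
+\frac\gamma{\Lambda_t}\sum_{i=1}^j|\langle y,\partial_{\theta_i}Z\rangle|\Big).
\end{equation}
For $K>0$ and $\tau\in[0,1]$, let $F_\tau=\tanh(Kp(Z+\tau E))$. Apply
\eqref{eq:grad} with $y$ equal to the gradient of $\tanh(Kp)$ at $Z+\tau E$, and
integrate over $\tau$. We get
\[
\mathbf E\big[\mathbf1_{\mathcal G}|F_1-F_0|\big]\le O(\eps^{2/3})\int_0^1
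\Big(\sum_\omega\mathbf E|\partial_\omega F_\tau|
+\frac\gamma{\Lambda_t}\sum_{i=1}^j\mathbf E|\partial_{\theta_i}F_\tau|\Big)d\tau.
\]

As a function of one coordinate $\omega$, $F_\tau$ has at most $d$ monotone
pieces and takes values in $[-1,1]$. The density of $\omega$ is at most $1$, so
$\mathbf E|\partial_\omega F_\tau|\le2d$. As a function of $\theta_i$, the
polynomial $p(Z+\tau E)$ has at most $\Lambda_t$ terms. By Descartes' rule of
signs, it has at most $\Lambda_t$ monotone pieces on $(0,\infty)$. The density
of $\theta_i$ is $k/\gamma$, so
$\mathbf E|\partial_{\theta_i}F_\tau|\le2k\Lambda_t/\gamma$.

The right-hand side is thus $O(\eps^{2/3})$, uniformly in $K$. Letting
$K\to\infty$ turns $F_0$ and $F_1$ into the two signs, and the claim follows.
\end{proof}

We now return to the actual seeds.

\begin{lemma}[Merging communities]\label{lem:merge}
For each $\eta>0$ there are $\eps>0$ and $L_0$, depending only on
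$\eta,k,r,\ell,d$, with the following property. If $L\ge L_0$ and round $t$ is
$\eps$-masked, then \eqref{eq:fail} holds on the staircase graph for every
$j$-simple rule of size $d$.
\end{lemma}
\begin{proof}
Define $\tilde P$ as in~\eqref{eq:P}, with $Q-\mu I$ replaced by
$\sum_{i=0}^j(\theta_i-\mu)\chi_i\chi_i^\T$. Let $\tilde z=\Phi_t(\tilde P)x$,
with the same seeds, and call the resulting labels \emph{merged}.

Fix $u\in V_a$ with $a>j$, condition on $x(u)$, and let
$\xi=(h_0,\dots,h_r,g_0,\dots,g_{k-1})$. The state $\tilde z(u)$ is given
by~\eqref{eq:state} with $E$ deleted and with $g_i$, for $i\le j$, replaced by
\[
\tilde g_i=\frac{\chi_i(a)}{v_i(a)}\cdot\frac1{\sqrt{LN}}
\sum_{a'}\chi_i(a')\sum_{w\in V_{a'}}x(w).
\]
Let $\tilde\xi$ be $\xi$ after this replacement. As $L\to\infty$, we have
$\mathbf E|\tilde\xi-\xi|^2\to0$. The coefficients of individual seeds in $\xi$
are at most $N^{-1/2}\to0$, and the covariance matrix of $\xi$ tends to the
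identity. By the central limit theorem, $(\xi,\tilde\xi)$ converges in
distribution to $(\xi_\infty,\xi_\infty)$, with $\xi_\infty$ standard Gaussian.
By Skorokhod's representation theorem, we may take the convergence to be almost
sure. These laws do not involve $t$ or the eigenvalues, and only finitely many
sequences of laws arise as $u$ and $x(u)$ vary.

Given the eigenvalues and $x(u)$, a test at $z^{(t)}(u)$ is a polynomial of
degree at most $d$ in $\xi$, and at $\tilde z(u)$ it is such a polynomial in
$\tilde\xi$. By Lemma~\ref{lem:compact}(b), substituting $\xi_\infty$ changes
either sign with a probability that tends to $0$, uniformly over these
polynomials. After the substitution, the two signs are $\sgn p(Z+E)$ and
$\sgn p(Z)$ in the Gaussian model. Here $p$ is a translated and rescaled test,
so it has the same degree and arity, and Lemma~\ref{lem:degree} or
Lemma~\ref{lem:arity} applies.

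Let $e_G(u)$ be the probability, over $x$, that the true and merged labels of
$u$ differ. A union bound over the tests shows that
$\mathbf E_G\,e_G(u)\le\eta^2/4$, if $\eps$ is small and $L$ is large.

Each of $\chi_0,\dots,\chi_j$ is constant on $\{j+1,\dots,k\}$. So $\tilde P$ is
invariant under exchanging any two gadgets of $V_{j+1}\cup\dots\cup V_k$. Take
$u,u'$ in different gadgets of $V_k$, and let $v$ occupy the position of $u'$ in
a gadget of $V_{k-1}$. The merged labels of $(u,u')$ and of $(u,v)$ have the
same law. Hence
\[
\adv_t(G)\le\pi_t(u,u')-\pi_t(u,v)\le2e_G(u)+e_G(u')+e_G(v),
\]
and Markov's inequality gives~\eqref{eq:fail}.
\end{proof}

It remains to find masked rounds. The matrix $M(\lambda)$ may have complex
eigenvalues and Jordan blocks, and we handle both through the following notion.

An \emph{exponential system} on an open interval $\mathcal I$ consists of
finitely many nowhere-zero analytic functions $\zeta_b:\mathcal I\to\mathbb C$,
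called \emph{bases}, and a finite-dimensional complex space $\mathcal F$ of
analytic functions on $\mathcal I$. We require that, at every point, the numbers
$\zeta_b'/\zeta_b$ are distinct and the Wronskian of a basis of $\mathcal F$ is
nonzero. Fix a norm on $\mathcal F^\ell$. For a tuple $q=(q_b)$ with
$q_b\in\mathcal F^\ell$, and a round $t$, put
\[
f_q(\lambda)=\sum_b\zeta_b(\lambda)^tq_b(\lambda),\qquad
\|q\|_\lambda=\sum_b|\zeta_b(\lambda)|^t\,\|q_b\|.
\]
We use two lemmas whose proofs are deferred to Section~\ref{sec:tech}.

\begin{lemma}[Normal form]\label{lem:normal}
For every linear dynamics, there are an interval
$\mathcal I=(\lambda_0,1)\subseteq(0,1)$, a constant $B\ge0$ and an exponential
system on $\mathcal I$ with these properties. Each $|\zeta_b|$ is either
strictly increasing or nonincreasing. Each function in $\mathcal F$ is
$O((1-\lambda)^{-B})$ as $\lambda\to1$. For each $t\ge s$, there is a linear map
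$y\mapsto q(y)$ such that $\phi_y=f_{q(y)}$ on $\mathcal I$.
\end{lemma}

\begin{lemma}[Random sampling]\label{lem:sample}
Fix an exponential system and compact intervals
$\mathcal I_1,\dots,\mathcal I_R\subset\mathcal I$ of positive length, with
$\min_{\mathcal I_i}|\zeta_b|\ge\max_{\mathcal I_{i+1}}|\zeta_b|$ for all $b$
and $i<R$. Let $\omega_i$ be uniform in $\mathcal I_i$ and $g_i$ standard
Gaussian in $\R^\ell$, all independent. For each $\eps>0$ there is $K$ such
that, for each $t\ge K$ and each real linear space $F$ of tuples, with
probability at least $1-\eps$ all $q\in F$ satisfy
\begin{align*}
\text{(a)}\quad&\|q\|_{\omega_R}\le K\sum_{i=1}^R|f_q(\omega_i)|
&&\text{if }\dim F\le R,\\
\text{(b)}\quad&\|q\|_{\omega_R}\le t^K\sum_{i=1}^R
\big(|f_q(\omega_i)|+|f_q'(\omega_i)\cdot g_i|\big)&&\text{if }\dim F\le2R.
\end{align*}
\end{lemma}

Given the dynamics, fix $\nu<\mu$ in the interval of Lemma~\ref{lem:normal}.
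Choose $r$ at least as large as $k$, $s$, and the real dimension of the space of
all tuples.

\begin{lemma}[Late rounds are masked]\label{lem:late}
For each $\eps>0$ there is $K_*$, and for each $\gamma$ there is
$T=T(\eps,\gamma)$, such that every round $t\ge T$ is $\eps$-masked whenever
$\sqrt L\ge K_*\gamma^{-B}$.
\end{lemma}
\begin{proof}
Split $q=q(y)$ as $q^++q^-$, where $q^+$ keeps the bases of strictly increasing
modulus. The part $q^+$ will be controlled by $\theta_1,\dots,\theta_j$, and the
part $q^-$ by $\mu_1,\dots,\mu_r$.

On $[\nu,1-\gamma]$, every tuple satisfies
$|f_q(\lambda)|\le\kappa\|q\|_\lambda$ with $\kappa=O(\gamma^{-B})$, and
$|f_q'(\lambda)|\le O_\gamma(t)\|q\|_\lambda$. Since
$\theta_j\ge\bar\theta+\gamma/k$, there is $\rho=\rho(\gamma)<1$ such that
\[
\|q^+\|_\lambda\le\rho^t\|q^+\|_{\theta_j}\qquad(\nu\le\lambda\le\bar\theta).
\]
Put $U^+=\|q^+\|_{\theta_j}$ and $U^-=\|q^-\|_{\mu_r}$. By monotonicity,
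\begin{equation}\label{eq:A}
A(y)\le\kappa\,(U^-+\rho^tU^+).
\end{equation}
Below, $K_0$ comes from sampling at the $\mu_m$ and does not depend on $\gamma$.
The constant $K_1$ comes from sampling at the $\theta_i$ and may depend on
$\gamma$. Neither depends on $t$ or $L$.

For (M1), monotonicity gives $U^-\le\|q\|_{\mu_m}$ and $U^+\le\|q\|_{\theta_i}$.
Apply Lemma~\ref{lem:sample}(a) twice, with $R=1$, to the span of $q$. With
probability at least $1-\eps$,
\[
A(y)\le\kappa K_0|\phi_y(\mu_m)|+\kappa K_1\rho^t|\phi_y(\theta_i)|.
\]
This gives (M1) when $\kappa K_0\le\eps\sqrt L$ and $t$ is large.

For (M2), put
\[
S_0=\sum_{m=1}^r|\phi_y(\mu_m)|,\qquad
S_1=\sum_{i=1}^j\big(|\phi_y(\theta_i)|+|\phi_y'(\theta_i)\cdot g_i|\big).
\]
Apply Lemma~\ref{lem:sample}(a) to all tuples on the nonincreasing bases, at the
points $\mu_1<\dots<\mu_r$. Apply part (b) to $\{q(y)^+:y\in\mathcal Y\}$ on the
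increasing bases, at $\theta_1>\dots>\theta_j$. Require also that all
$|g_i|\le\sqrt t$. For large $t$, these events can be arranged to hold together
with probability at least $1-\eps$. Since $f_{q^\pm}=\phi_y-f_{q^\mp}$, they
give, for large $t$ and all $y\in\mathcal Y$,
\[
U^-\le K_0\big(S_0+r\kappa\rho^tU^+\big),\qquad
U^+\le t^{K_1}\big(S_1+t^2U^-\big).
\]
The factor $\rho^{t/2}$ decays faster than any power of $t$. So for large $t$,
\[
U^-+\rho^tU^+\le K_0S_0+\rho^{t/2}(S_1+U^-).
\]
Once $\rho^{t/2}\le1/2$, we can move the last term to the left, and
\eqref{eq:A} yields $A(y)\le2\kappa K_0S_0+2\kappa\rho^{t/2}S_1$. As
$\Lambda_t=O(t)$, this gives (M2) when $2\kappa K_0\le\eps\sqrt L$ and $t$ is
large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $j=k-2$, and take $\eps$ from Lemma~\ref{lem:merge}. By that lemma and
Lemma~\ref{lem:tame}, it suffices to show that the stated rounds are
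$\eps$-masked for all large $L$.

For (i), let $\gamma=1/\log^2n$. For large $L$, both \eqref{H2} and
$\sqrt L\ge K_*\gamma^{-B}$ hold, so Lemma~\ref{lem:late} applies.

For (ii), let $\gamma=(1-\mu)/(6R)$, which gives the required gap. Now
$T(\eps,\gamma)$ does not depend on $L$, so only a fixed finite set of rounds
remains. Fix one of them. The polynomials $\phi_y$ form a space of dimension at
most $s\le r$. By Lemma~\ref{lem:compact}(a), there is a constant $K$ such that,
for each $y$ and $m$, $A(y)\le K|\phi_y(\mu_m)|$ with probability at least
$1-\eps$. This gives (M1) for large $L$.

Next consider the subspace of those $\phi_y$ that vanish at
$\mu_1,\dots,\mu_m$. Almost surely its dimension drops at each step until it is
zero. So there is an almost surely finite random variable $K'$, not depending on
$L$, with $A(y)\le K'\sum_m|\phi_y(\mu_m)|$ for all $y\in\R^s$. This gives (M2)
for large $L$.
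\end{proof}

\begin{remark}[Far below the threshold]
The proof works for each $j\le k-2$, and for any two of
$V_{j+1},\dots,V_k$ in place of $V_{k-1},V_k$. Thus a $j$-simple rule confuses
all of these $k-j$ communities. Linear tests confuse all communities but one.
\end{remark}

\subsection{Proofs for Lemma~\ref{lem:late}}\label{sec:tech}

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
Let $\mathbb K$ be the field of convergent Puiseux series in $1-\lambda$. It is
algebraically closed (Theorem~\ref{thm:puiseux}), so $M$ has a Jordan form over
$\mathbb K$. For $t\ge s$ the nilpotent blocks vanish, and
\[
\Phi_t=\sum_b\sum_{m<s}t^m\zeta_b^t\,C_{b,m}.
\]
Here the $\zeta_b$ are the nonzero eigenvalues, and the matrices $C_{b,m}$ over
$\mathbb K$ do not depend on $t$. Add the base $1$. From each class of bases
that are constant multiples of one another, keep one. Let $\mathcal F$ be the
complex span of $1$ and all entries of the $C_{b,m}$. For a given $t$, constant
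factors and the constant term $\Phi_t(0)$ can be absorbed into the tuple. This
gives $\phi_y=f_{q(y)}$, with $q(y)$ linear in $y$.

The field $\mathbb K$ is closed under differentiation and under conjugation of
coefficients. Each nonzero element is analytic and zero-free on some interval
$(\lambda_0,1)$, and grows at most as a power of $1/(1-\lambda)$. Apply this to
the bases, to a basis of $\mathcal F$ and its Wronskian, to the differences of
the $\zeta_b'/\zeta_b$, and to those $(\zeta_b\bar\zeta_b)'$ that are not
identically zero. The Wronskian is nonzero because the functions are analytic
and independent. The differences are nonzero because no two bases are
proportional. A common interval has all the required properties.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
\emph{One point.} Let $R=1$. Cut $\mathcal I_1$ into $t$ cells of length
$h=|\mathcal I_1|/t$. Write $\omega_1=\omega_*+hw$, where $\omega_*$ is the left
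end of a cell and $w$ is an independent uniform point of $[0,1]$. Let
$D=\dim\mathcal F$. By the Wronskian condition, $\mathcal F$ has a basis
$e_0,\dots,e_{D-1}$, depending continuously on $\omega_*$, with
$e_m(\lambda)=(\lambda-\omega_*)^m+O(|\lambda-\omega_*|^D)$. In this basis,
\[
f_q(\omega_*+hw)=\Psi_c(w):=\sum_{b,m}c_{b,m}\Psi_{b,m}(w),
\]
where
\[
c_{b,m}=\zeta_b(\omega_*)^t\,\frac{h^mq_b^{(m)}(\omega_*)}{m!},\qquad
\Psi_{b,m}(w)=\Big(\frac{\zeta_b(\omega_*+hw)}{\zeta_b(\omega_*)}\Big)^t
\frac{e_m(\omega_*+hw)}{h^m}.
\]
The map $q\mapsto c$ is a linear isomorphism. As $t\to\infty$,
\[
\Psi_{b,m}(w)-w^m\exp\big(w|\mathcal I_1|\,\zeta_b'(\omega_*)/\zeta_b(\omega_*)\big)
\longrightarrow0
\]
in $C^1[0,1]$, uniformly in $\omega_*$. The exponents are distinct, so the
limiting functions are linearly independent.

We claim that some $\delta>0$ has the following two properties, for all large
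$t$ and all $\omega_*$. For each $c$, we have $|\Psi_c(w)|\ge\delta|c|$ with
probability at least $1-\eps/2$. For each real plane of vectors $c$, with the
same probability,
\[
\big|\big(\Psi_c(w),\,\Psi_c'(w)\cdot g_1\big)\big|\ge\delta|c|
\quad\text{on the whole plane.}
\]
Otherwise, take counterexamples with $t\to\infty$ and $\delta\to0$. Pass to a
subsequence along which $\omega_*$ converges, and so does the unit vector
$c/|c|$ or an orthonormal basis of the plane.

In the first case, the limit is a nonzero analytic function. It is almost surely
nonzero at $w$, a contradiction. In the second case, we obtain analytic
functions $f,\tilde f$ that are independent over $\R$. For a contradiction, it
suffices to show that $(f(w),f'(w)\cdot g_1)$ and
$(\tilde f(w),\tilde f'(w)\cdot g_1)$ are almost surely independent over $\R$.
Their real Gram determinant is analytic in $(w,g_1)$, so it is either almost
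surely nonzero or identically zero. Suppose it is identically zero. On an
interval where $f\ne0$, we then have $\tilde f=\beta f$ for a smooth real
function $\beta$, and $\tilde f'\cdot g_1=\beta f'\cdot g_1$ for all $g_1$. So
$\beta'f=0$, and $\beta$ is constant. This contradicts independence and proves
the claim.

On a cell, each $|\zeta_b|^t$ varies by a bounded factor. The Wronskian
condition then gives $\|q\|_{\omega_1}=O(t^D)|c|$. Since
$\Psi_c'(w)=hf_q'(\omega_1)$, part (b) follows when $\dim F=2$.

For (a), let $q$ span $F$. By Lemma~\ref{lem:compact}(a), there is a constant
$\delta'>0$ such that, with probability at least $1-\eps/2$,
$|q_b(\omega_1)|\ge2\delta'\|q_b\|$ for all $b$. For large $t$ this implies
$|q_b(\omega_*)|\ge\delta'\|q_b\|$. Then
$\|q\|_{\omega_1}=O(\sum_b|c_{b,0}|)=O(|c|)$, and the claim gives (a). This also
covers (b) when $\dim F\le1$.

\smallskip
\emph{Several points.} We use induction on $R$, allowing failure probability
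$\eps/3$ for each of three events. Let $\mathcal E_iq$ be $f_q(\omega_i)$ in
case (a), and $(f_q(\omega_i),f_q'(\omega_i)\cdot g_i)$ in case (b). We view it
as a vector in a real Euclidean space. Write $\lesssim$ for an inequality up to
a constant in (a), and up to a fixed power of $t$ in (b). The first event is
that all $|g_i|\le t$. It gives
$|\mathcal E_iq|\lesssim\|q\|_{\omega_i}\le\|q\|_{\omega_1}$ for every tuple.

Fix $F_0\subseteq F$ of dimension $\min(\dim F,1)$ in (a), and $\min(\dim F,2)$
in (b). The second event, from the one-point case, is that
$\|q\|_{\omega_1}\lesssim|\mathcal E_1q|$ on $F_0$. Then $F=F_0\oplus F_1$,
where
\[
F_1=\{q\in F:\mathcal E_1q\perp\mathcal E_1F_0\}.
\]
This space depends only on $(\omega_1,g_1)$. So the induction hypothesis applies
to it at the remaining points, and this is the third event. Write $q=q^0+q^1$
according to the direct sum. By orthogonality,
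$\|q^0\|_{\omega_1}\lesssim|\mathcal E_1q^0|\le|\mathcal E_1q|$. Hence
\[
\|q\|_{\omega_R}\lesssim\|q^0\|_{\omega_1}+\sum_{i\ge2}|\mathcal E_iq^1|
\lesssim\|q^0\|_{\omega_1}+\sum_{i\ge2}|\mathcal E_iq|
\lesssim\sum_{i\ge1}|\mathcal E_iq|.\qedhere
\]
\end{proof}

\section{Plain averaging}\label{sec:avg}

\subsection{The extent of the window}
For a plain dynamics we can say explicitly which rounds are masked.

\begin{theorem}\label{thm:window}
Fix $k\ge3$, a plain dynamics, $d\ge1$ and $\eta\in(0,1)$. There is a constant
$C_0$ such that, for each $\mu\in(0,1)$, the following holds for infinitely many
$n$ and all $0<\gamma\le(1-\mu)/6$. There is a distribution on tame $n$-node
graphs, with $\lambda_{k+1}=\mu$ and $\lambda_2,\dots,\lambda_k\in
[1-3\gamma,1-\gamma]$, on which every $(k-2)$-simple rule of size $d$
satisfies~\eqref{eq:fail} whenever
\[
t\le\frac{\log n}{3\log(1/\mu)}\qquad\text{or}\qquad t\ge\frac{C_0}\gamma.
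\]
\end{theorem}
\begin{proof}
Let $D$ bound the degrees of the entries of $C$. Use the staircase graph with
$r>\max(D,k)$ and $\nu=\mu^{4/3}$. Let $j=k-2$, and take $\eps$ from
Lemma~\ref{lem:merge}. We show that the stated rounds are $\eps$-masked for
large $L$. In every round, $\phi_y(\lambda)=\lambda^tq(\lambda)$ for an
$\R^\ell$-valued polynomial $q$ of degree at most $D$ that is linear in $y$.

\emph{Early rounds.} We have $A(y)\le\max_{[0,1]}|q|$. For a suitable constant
$K$, this is at most $K|q(\mu_m)|$ with probability at least $1-\eps$, by
Lemma~\ref{lem:compact}(a). It is always at most $K\sum_m|q(\mu_m)|$, by
Lagrange interpolation. Moreover $|q(\mu_m)|\le\nu^{-t}|\phi_y(\mu_m)|$ and
$\nu^{-t}\le n^{4/9}=o(\sqrt L)$. So (M1) and (M2) hold for large $L$.

\emph{Late rounds.} Assume $\gamma t\ge1$. From here on, constants do not depend
on $\mu,\gamma,t,L$. Put $\hat q(\sigma)=q(1-\gamma\sigma)$, and let
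$\|\hat q\|$ be the sum of the norms of its coefficients. If
$\lambda=1-\gamma\sigma\in[\mu,\bar\theta]$, then $\sigma\ge\sigma_j+1/k$ and
\[
|\phi_y(\lambda)|\le\theta_j^t\,e^{-\gamma t(\sigma-\sigma_j)}\sigma^D\|\hat q\|.
\]
Therefore
\begin{equation}\label{eq:late}
A(y)=O\big(e^{-\gamma t/(2k)}\big)\,\theta_j^t\,\|\hat q\|.
\end{equation}
For $i\le j$, Lemma~\ref{lem:compact}(a) gives
$\theta_j^t\|\hat q\|=O(\theta_i^t|\hat q(\sigma_i)|)=O(|\phi_y(\theta_i)|)$
with probability at least $1-\eps$. So (M1) holds when $\gamma t$ is large.

For (M2), use Lemma~\ref{lem:sample}(b) with the single base $1$, the
polynomials of degree at most $D$, and the points $\sigma_1,\dots,\sigma_j$.
This system does not depend on the round, so the factor in (b) can be taken
constant. With probability at least $1-\eps$, the $|g_i|$ are bounded by a
constant and all $y\in\mathcal Y$ satisfy
\[
\|\hat q\|=O(1)\sum_{i=1}^j\big(|\hat q(\sigma_i)|+|\hat q'(\sigma_i)\cdot g_i|\big).
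\]
Now
$\theta_i^t\hat q'(\sigma_i)=-\gamma\phi_y'(\theta_i)+\gamma t\,\phi_y(\theta_i)/\theta_i$,
and $\theta_i\ge1/2$. So \eqref{eq:late} gives
\[
A(y)=O\big(\gamma t\,e^{-\gamma t/(2k)}\big)
\sum_{i=1}^j\big(|\phi_y(\theta_i)|+\gamma|\phi_y'(\theta_i)\cdot g_i|\big).
\]
Since $\Lambda_t=O(1)$, (M2) holds once $\gamma t$ exceeds a constant $C_0$.
\end{proof}

\begin{remark}[The window and the gap]
With $\gamma=1/\log^2n$, the graphs satisfy~\eqref{H2}, and the two bounds
match~\eqref{eq:window} up to constants. With
$\gamma=3C_0\log(1/\mu)/\log n$, the two ranges cover \emph{all} rounds,
although \eqref{H2} is violated by at most a constant factor.
\end{remark}

\begin{remark}[The original rule]
For \avg{} itself, $q=y(\lambda-1)$ when $t\ge1$, and $q=y\lambda$ when $t=0$.
The estimates for (M1) then hold for every value of the eigenvalues. The only
test is linear, so Lemmas~\ref{lem:degree} and~\ref{lem:merge} apply with the
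eigenvalues fixed. Hence \emph{every} graph of the distribution has advantage
below $\eta$ in all the stated rounds.
\end{remark}

\subsection{A matching rule}
Let $x^{(t)}=P^tx$ be one run of \avg{}. Consider the $2k-3$ registers
\[
z_m^{(t)}=x^{(t+m)}-x^{(t+m+1)},\qquad 0\le m\le2k-4.
\]
They form a plain dynamics. For $i\in[k-1]$, let
$H_i=\det(z_{m+m'})_{0\le m,m'<i}$. This test has degree $i$ and involves $2i-1$
registers. Label each node with the string $(\sgn H_1,\dots,\sgn H_{k-1})$. For
$k=2$, this is the sign of the increment, as in~\cite{BCNPT}.

\begin{theorem}\label{thm:hankel}
For every nondegenerate graph there is $T$ such that the following holds with
probability $1-O(k/\sqrt n)$. In all rounds $t\ge T$, two nodes have equal
labels if and only if they belong to the same community.
\end{theorem}
\begin{proof}
Let $\varphi_1,\dots,\varphi_n$ be eigenvectors of $P$ that are orthonormal for
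the inner product weighted by degrees, with $\varphi_1>0$. Write
$x=\sum_b\alpha_b\varphi_b$. For $b\le k$, every seed has a nonzero coefficient
in $\alpha_b$. By Theorem~\ref{thm:lo}, all of $\alpha_2,\dots,\alpha_k$ are
nonzero with probability $1-O(k/\sqrt n)$. Assume this.

By the Cauchy--Binet formula, the value of $H_i$ at $u$ in round $t$ is
\[
\sum_{\substack{S\subseteq\{2,\dots,n\}\\|S|=i}}\
\prod_{b\in S}(1-\lambda_b)\alpha_b\varphi_b(u)\lambda_b^t
\prod_{\substack{b,b'\in S\\b<b'}}(\lambda_b-\lambda_{b'})^2.
\]
By nondegeneracy, the term $S=\{2,\dots,i+1\}$ is nonzero and exponentially
dominates the others. There are finitely many nodes and seed vectors, so from
some round $T$ onward,
\[
\sgn H_i=\prod_{b=2}^{i+1}\sgn\big(\alpha_b\varphi_b(u)\big).
\]
Two labels then agree exactly when $\varphi_2,\dots,\varphi_k$ have the same
signs at the two nodes. This is so within a community, since these vectors are
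stepwise.

Let $\operatorname{vol}(V_a)$ be the total degree of $V_a$. The $k\times k$
matrix with entries $\sqrt{\operatorname{vol}(V_a)}\,\varphi_b(V_a)$ has
orthonormal columns, and hence orthogonal rows. Its first column is positive. So
any two rows have opposite signs in some other column, and different communities
get different labels.
\end{proof}

Together with Remark~\ref{rmk:one}, this determines the threshold on
nondegenerate graphs. Among linear dynamics and rules of bounded size, degree
$k-1$ and arity $2k-3$ are necessary and sufficient for a constant advantage in
all late rounds.

\section{Discussion and Outlook}\label{sec:outlook}
The time window of~\cite{BCPR} comes from the labeling rule. With the original
update, a determinant of order $k-1$ removes it on nondegenerate graphs. With
tests of lower degree or lower arity, no fixed linear update removes it.

\paragraph{Scope of the model.}
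Our bounds assume that $k$, the update and the size of the rule are fixed as $n$
grows. They do not cover filters tuned to $\lambda_k$, as in compressive
spectral clustering~\cite{TPGV}, or nonlinear memory, such as freezing a label
at a chosen time. The hard graphs are dense and weighted, and the proof uses the
continuous distribution of their eigenvalues.

\paragraph{Outlook.}
We do not know whether the same threshold holds on sparse unweighted graphs. For
a general linear dynamics, Theorem~\ref{thm:main}(ii) shows that simple rules
need an unbounded gap ratio, but it gives no rate. Theorem~\ref{thm:window}
gives the rate $\log n$ for plain averaging. It would be interesting to
determine how far other linear updates can lower it.

\appendix
\section*{Appendix}
\section{Useful facts}

\begin{lemma}[Uniform anticoncentration]\label{lem:compact}
Let $\xi$ have a density on a connected open subset of a Euclidean space. Let
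$\mathcal P$ be a finite-dimensional normed space of real-analytic, possibly
vector-valued, functions on that set.
\begin{enumerate}
\item[(a)] As $\delta\to0$, we have
$\sup_{p\in\mathcal P}\Prb(|p(\xi)|<\delta\|p\|)\to0$.
\item[(b)] If the functions are real polynomials and $\xi_L\to\xi$ almost
surely, then $\sup_{p\in\mathcal P}\Prb(\sgn p(\xi_L)\ne\sgn p(\xi))\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
A sequence of counterexamples $p_L$ can be scaled to norm $1$. Along a
subsequence, it converges to some $p\ne0$. Almost surely $p(\xi)\ne0$ and
$p_L(\xi)\to p(\xi)$. In case (b), also $p_L(\xi_L)\to p(\xi)$. So the
probabilities tend to $0$ along the subsequence, a contradiction.
\end{proof}

\begin{theorem}[Newton--Puiseux; see~\cite{BK}]\label{thm:puiseux}
Consider the series $\sum_{i\ge i_0}c_iw^{i/m}$, with $m\ge1$ and $i_0$ integers
and $c_i\in\mathbb C$, that converge for all small $w>0$. They form an
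algebraically closed field.
\end{theorem}

\begin{theorem}[Littlewood--Offord--Erd\H{o}s~\cite{Erd}]\label{thm:lo}
If $a_1,\dots,a_n$ are nonzero reals and $x_1,\dots,x_n$ are independent uniform
signs, then $\Prb(\sum_ia_ix_i=0)=O(n^{-1/2})$.
\end{theorem}

\end{document}
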